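\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}


\begin{document}

\title[RDR method without replacement]{Randomized Douglas--Rachford method without replacement: Sharp rates and the logarithmic cost of random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Douglas--Rachford (RDR) method solves a consistent system of $m$ linear equations by reflecting the iterate through $r$ random hyperplanes and averaging. For $r=2$, Guo, Xiang, Han, and Xie proved that sampling without replacement always gives a larger expected descent than independent sampling. We determine the worst-case mean-square rate of sampling without replacement for every $r$, up to absolute constants and with no dependence on the dimension. Let $\lambda$ be the squared smallest nonzero singular value of the row-normalized matrix. For $r\le m/2$, the two sampling rules have rates of the same order on every matrix of rank at least two. For $r=m$, the method is the direct $m$-set extension of Douglas--Rachford, run in a fresh random order. On every system of full row rank it contracts the expected squared error by a factor $1-c\lambda/(1+\log(1/\lambda))$ per sweep. The logarithm is necessary: we construct nonsingular systems on which random permutations are slower than independent sampling by a factor of order $\log(1/\lambda)$. For dependent rows, we also characterize when the randomly permuted method converges. Since reflections never decrease the error, descent arguments do not apply within a sweep. Our proof uses analytic continuation in the relaxation parameter.
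\end{abstract}

\maketitle

\section{Introduction}

Row-action methods solve a large consistent linear system $Ax=b$, with $A\in\R^{m\times n}$, by working with one equation at a time. Their speed depends strongly on the order in which the equations are used. Suppose that the rows of $A$ have unit length, and let $\lambda=\sigma_{\min}^2(A)$ be its squared smallest nonzero singular value. The benchmark is the randomized Kaczmarz (RK) method of Strohmer and Vershynin \cite{SV}. It projects onto independently chosen hyperplanes and reduces the expected squared error by a factor $\epsilon$ in $O(m\lambda^{-1}\log(1/\epsilon))$ row actions.

The Douglas--Rachford (DR) method uses reflections, followed by an averaging step. Its direct extension to more than two sets can stall at a point that is not a solution, even for three lines in the plane \cite{ABT}. Deterministic multi-set versions are studied in \cite{BT,CM,ACG}, and averages of reflected points in \cite{Steinerberger,Shao}. Han, Su, and Xie \cite{HSX} showed that randomization removes the failure for linear systems. Their randomized DR (RDR) method performs $r$ independently sampled reflections per iteration, and its contraction factor is $1-\Theta(\min\{1,r\lambda/m\})$.

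Independent sampling may pick the same hyperplane twice in a row, in which case the two reflections cancel. Guo, Xiang, Han, and Xie \cite{GXHX} therefore introduced sampling without replacement and volume sampling into RDR. They treated $r=2$, computed the expected product of the two dependent reflections, and proved that sampling without replacement always gives a larger one-step descent. This raises the question of what happens for general $r$. The case $r=m$ is of particular interest, because it is the direct extension of DR with the sets taken in a randomly permuted order. The same remedy was proposed by Sun, Luo, and Ye \cite{SLY} for the divergence of multi-block ADMM \cite{CHYY}.

For projections, random permutations are now well understood. Oswald and Zhou \cite{OZ} proved the contraction factor $1-\omega(2-\omega)\lambda/(1+\omega\|A\|_2^2)^2$ for a shuffled sweep with relaxation parameter $\omega\in(0,2)$; see also \cite{SLY,HX}. Recently, Li and Sun \cite{LS} proved that randomly permuted coordinate descent matches independent sampling up to a constant. For a Kaczmarz sweep on a matrix of full row rank, their factor is $1-\min\{\lambda,1/2\}$. The proofs in \cite{OZ,LS} add up the decrease of the error over the steps of a sweep. Reflections correspond to $\omega=2$, where every such decrease is zero. To our knowledge, no dimension-free rate comparable to that of \cite{HSX} was known for RDR without replacement when $r>2$.

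In this paper, we find the worst-case rate for all $r$. Write $p=r/m$, $\delta=1-p$, and $\ell(\tau)=1+\log(1/\tau)$. The mean-square convergence is governed by the spectral gap $g_r$ of the expected product of the reflections. Uniformly in the dimension, the worst case is
\begin{equation}\label{eq:summary}
g_r\asymp
\begin{cases}
\dfrac{p\lambda}{\ell(\max\{\lambda,\delta\})}, & \text{over matrices of full row rank, } r\le m,\\[12pt]
\min\Big\{1,\ \delta\max\{1,\lambda\},\ \dfrac{p\lambda}{\ell(\delta)}\Big\}, & \text{over matrices of rank at least two, } r<m.
\end{cases}
\end{equation}
The precise statements are Theorems \ref{thm:main} and \ref{thm:sharp}. In particular, on every system of full row rank, randomly permuted DR needs $O(m\lambda^{-1}\ell(\lambda)\log(1/\epsilon))$ row actions. With a fixed order, the dependence on $m$ and $\lambda$ can be as bad as $m^3\lambda^{-2}$.

The logarithm in \eqref{eq:summary} shows that the comparison of \cite{GXHX} reverses for long sweeps. Sampling without replacement never improves the gap by more than a constant factor, and it can lose an unbounded factor on nonsingular systems. Counterexamples to the Recht--R\'e conjecture \cite{RR} already show that sampling without replacement need not be better for products of positive semidefinite matrices \cite{LL,DeSa}. The loss found here changes the order of the worst-case complexity, which by \cite{LS} does not happen for projections.

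The proof of the convergence bound replaces the reflections by relaxed projections with a complex parameter $\omega$. These are unitary on the circle $|\omega-1|=1$. A telescoping variance identity controls the residuals of the equations already visited, along every chord of this circle that starts at $\omega=0$. The center of the circle corresponds to the Kaczmarz sweep. Passing from the real diameter to the center costs one logarithm, and our examples show that this cost is actually incurred.

The paper is organized as follows. Section \ref{sec:prelim} fixes notation and recalls RDR. Section \ref{sec:rates} states the method and its convergence rates. Section \ref{sec:sharp} gives the matching examples, and Section \ref{sec:conclusion} concludes. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $[m]=\{1,\ldots,m\}$ and use $\|\cdot\|$ for the Euclidean norm, real or complex, and for the spectral norm. The function $\log$ is the natural logarithm, and $\ell(\tau):=1+\log(1/\tau)$ for $\tau\in(0,1]$. The symbol $\asymp$ means equality up to absolute constant factors. For a random vector $X$, we set $\Var X:=\E\|X-\E X\|^2$. Thus $\Var X\le\E\|X-c\|^2$ for every fixed vector $c$.

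The rows of $A$ are $a_1^\top,\ldots,a_m^\top$. Throughout, we assume that
\[
Ax=b\text{ is consistent},\qquad \operatorname{rank}(A)\ge2,\qquad \|a_i\|=1\ \text{ for all } i\in[m].
\]
Normalizing the equations does not change their hyperplanes. Let $V:=\operatorname{Range}(A^\top)$ and $\lambda:=\sigma^2_{\min}(A)$, where $\sigma_{\min}(A)$ is the smallest nonzero singular value. Define
\[
Q_i:=a_ia_i^\top,\qquad P_i:=I-Q_i,\qquad T_i:=P_i-Q_i.
\]
These matrices leave $V$ invariant. Since $A^\top A=\sum_iQ_i$ has trace $m$ and rank at least two, its largest eigenvalue is at most $m-\lambda$. Hence
\begin{equation}\label{eq:twosided}
\sum_{i=1}^m\|Q_iy\|^2\ge\lambda\|y\|^2\quad\text{and}\quad\sum_{i=1}^m\|P_iy\|^2\ge\lambda\|y\|^2\qquad\text{for all } y\in V.
\end{equation}
If $A$ has full row rank, then $\lambda\le1$.

For a finite family of matrices $(X_i)_{i\in S}$, let $\Sym_{i\in S}X_i$ be the average of their products over all orderings of $S$. The empty product is $I$. This symmetrized product is linear in each $X_i$, and it does not change when a factor equal to $I$ is deleted.

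\subsection{The randomized Douglas--Rachford method}
The reflection through the hyperplane $\mathcal H_i:=\{x\mid\langle a_i,x\rangle=b_i\}$ is
\[
\mathcal R_i(x)=x-2(\langle a_i,x\rangle-b_i)a_i.
\]
Given indices $i_1,\ldots,i_r$ and a parameter $\alpha\in(0,1)$, the $r$-set DR step is
\[
x^{k+1}=(1-\alpha)x^k+\alpha\,\mathcal R_{i_r}\cdots\mathcal R_{i_1}(x^k).
\]
Let $x_*^0:=A^\dagger b+(I-A^\dagger A)x^0$ be the solution nearest to $x^0$. For independent uniform indices, \cite[Theorem 3.1]{HSX} gives
\begin{equation}\label{eq:iid}
\E\|x^k-x_*^0\|^2\le\big(1-2\alpha(1-\alpha)g_r^{\rm ind}\big)^k\|x^0-x_*^0\|^2,\qquad
g_r^{\rm ind}:=1-\Big(1-\frac{2\lambda}{m}\Big)^r.
\end{equation}
Since $\lambda\le m/2$, we have $1-e^{-2r\lambda/m}\le g_r^{\rm ind}\le\min\{1,2r\lambda/m\}$. We use \eqref{eq:iid} only for comparison.

\section{RDR with $r$ reflections sampled without replacement}\label{sec:rates}

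We study Algorithm \ref{alg:main}. For $r=2$, it is the method of \cite{GXHX} with Strategy I, applied to the normalized system. For $r=m$, we call it \emph{randomly permuted DR}. If $A$ has full row rank, then $m$-element volume sampling is also the uniform distribution on permutations. So randomly permuted DR is the full-sweep version of both strategies of \cite{GXHX}.

\begin{algorithm}[htpb]
\caption{RDR without replacement}\label{alg:main}
\begin{algorithmic}[1]
\Require $A$, $b$, $r\in[m]$, $\alpha\in(0,1)$, and $x^0\in\R^n$.
\For{$k=0,1,2,\ldots$}
\State Draw a uniform permutation $\pi$ of $[m]$, independently of the past.
\State Compute $z^k=\mathcal R_{\pi_r}\cdots\mathcal R_{\pi_1}(x^k)$.
\State Set $x^{k+1}=(1-\alpha)x^k+\alpha z^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
Let $p:=r/m$ and $\delta:=1-p$ be the fractions of equations used and omitted in one iteration. For a uniform permutation $\pi$, define
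\[
U_j:=T_{\pi_j}\cdots T_{\pi_1},\qquad M_j:=\E U_j,\qquad 0\le j\le m.
\]
Reversing $(\pi_1,\ldots,\pi_j)$ shows that $M_j$ is symmetric. The spectral gap of $M_r$ on $V$ is
\begin{equation}\label{eq:gap}
g_r:=\min_{u\in V,\ \|u\|=1}\langle u,(I-M_r)u\rangle=\min_{u\in V,\ \|u\|=1}\tfrac12\,\E\|U_ru-u\|^2 .
\end{equation}
It controls the mean-square error from both sides.

\begin{prop}\label{prop:gap}
For every $x^0$, the iterates of Algorithm \ref{alg:main} satisfy
\[
\E\|x^k-x_*^0\|^2\le\big(1-2\alpha(1-\alpha)g_r\big)^k\|x^0-x_*^0\|^2 .
\]
Moreover, there is an $x^0\ne x^0_*$ such that $\E\|x^k-x_*^0\|^2\ge(1-\alpha g_r)^{2k}\|x^0-x_*^0\|^2$ for all $k$.
\end{prop}

The next inequality is the main tool. It says that if a sweep of reflections applied to $u$ hardly depends on the order, then the mean of a sweep of \emph{projections} applied to $u$ has a small residual.

\begin{prop}\label{prop:key}
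Let $(Q_i)_{i\in S}$ be a nonempty finite family of orthogonal projections of any ranks. Put $P_i=I-Q_i$, $T_i=P_i-Q_i$, and $M_S=\Sym_{i\in S}T_i$. For a unit vector $u$, define
\begin{align*}
y_S^+&:=(\Sym_{i\in S}P_i)u, & v_S&:=1-\|M_Su\|^2,\\
y_S^-&:=(\Sym_{i\in S}Q_i)u, & \nu_S&:=1-\|y_S^+\|^2-\|y_S^-\|^2 .
\end{align*}
Then, for every integer $L\ge1$,
\[
\max\Big\{\sum_{i\in S}\|Q_iy_S^+\|^2,\ \sum_{i\in S}\|P_iy_S^-\|^2\Big\}\le L\big(v_S+2^{2-L}\nu_S\big).
\]
\end{prop}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ have unit rows and rank at least two, and let $\lambda=\sigma_{\min}^2(A)$.
\begin{itemize}
\item[(i)] If $A$ has full row rank, then for every $1\le r\le m$,
\[
g_r\ge\frac{p\lambda}{224\,\ell(\max\{\lambda,\delta\})}.
\]
\item[(ii)] With no further assumption, for every $1\le r<m$,
\[
g_r\ge10^{-3}\min\Big\{1,\ \delta\max\{1,\lambda\},\ \frac{p\lambda}{\ell(\delta)}\Big\}.
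\]
\item[(iii)] With no further assumption, $g_r\le\min\{2,8p\lambda\}$ for every $1\le r\le m$.
\end{itemize}
\end{theorem}

We have not optimized the constants. Part (i) and Proposition \ref{prop:gap} give the following rate for a full sweep.

\begin{corollary}\label{cor:rp}
If $A$ has full row rank, then randomly permuted DR with $\alpha=1/2$ satisfies
\[
\E\|x^k-x_*^0\|^2\le\Big(1-\frac{\lambda}{448\,(1+\log(1/\lambda))}\Big)^k\|x^0-x_*^0\|^2 .
\]
\end{corollary}

Let us compare these bounds with \eqref{eq:iid}. For $r\le m/2$, parts (ii) and (iii) give
\[
g_r\asymp\min\{1,p\lambda\}\asymp g_r^{\rm ind}
\]
for each individual matrix. Part (iii) also shows that $g_r=O(g_r^{\rm ind})$ for all $r$. The two sampling rules can therefore differ in order only when almost all equations are used in each iteration.

The remaining case is a full sweep through dependent rows. Here no positive lower bound in terms of $\lambda$ exists, but the failures can be described exactly. Call a maximal set of mutually parallel rows an \emph{isolated class} if its rows are orthogonal to all the other rows.

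\begin{prop}\label{prop:criterion}
We have $g_m=0$ if and only if $A$ has an isolated class of even size. In that case, randomly permuted DR stalls at some point that is not a solution. Otherwise, it converges linearly in mean square to $x_*^0$ from every $x^0$.
\end{prop}

For example, a random order always repairs the failure of DR for three distinct concurrent lines in the plane.

\begin{remark}[Fixed orders]
Let $m\ge4$ be even, $\lambda\le1/2$, and $AA^\top=(1-\lambda)\mathbf 1\mathbf 1^\top+\lambda I$. Put $U=T_m\cdots T_1$. The residuals $\rho_j=\langle a_j,T_{j-1}\cdots T_1u\rangle$ satisfy
\[
(Au)_j=\rho_j+2(1-\lambda)\sum_{i<j}\rho_i.
\]
Choose $u\in V$ so that $\rho_j=1$ for $j\le m/2$ and $\rho_j=-1$ otherwise. Then $\|Uu-u\|^2=4\|A^\top\rho\|^2=4\lambda m$. The first half of $Au$ is an arithmetic progression with difference at least one, so $\|u\|^2\ge\lambda^{-1}\min_t\|Au-t\mathbf 1\|^2=\Omega(m^3/\lambda)$. The iteration matrix $(I+U)/2$ is normal, so its spectral radius on $V$ is at least $1-O(\lambda^2/m^2)$.
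\end{remark}

\begin{remark}[Blocks]
The proofs of Theorem \ref{thm:main}(i) and (ii) do not use that $Q_i$ has rank one. They apply to reflections through affine subspaces with a common point, where $Q_i$ projects onto the $i$-th normal space and $V$ is the sum of these spaces. Part (ii) needs only \eqref{eq:twosided}. Part (i) also needs $\|\sum_i\xi_i\|^2\ge\lambda\sum_i\|\xi_i\|^2$ for all $\xi_i\in\operatorname{Range}(Q_i)$.
\end{remark}

\begin{remark}[Adaptive momentum]
The adaptive scheme of \cite{GXHX} takes $x^{k+1}$ to be the point of $x^k+\operatorname{Span}\{z^k-x^k,x^k-x^{k-1}\}$ nearest to $x_*^0$, with $x^{-1}=x^0$. This point is computable for every $r$, because $\langle x^k-x_*^0,x^k-z^k\rangle=\frac12\|x^k-z^k\|^2$ and $\langle x^k-x_*^0,x^k-x^{k-1}\rangle=0$. The search space contains $(x^k+z^k)/2$. Hence all the convergence guarantees above, with $\alpha=1/2$, also hold for that scheme.
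\end{remark}

\section{Sharpness of the rates}\label{sec:sharp}

The examples rest on the following mechanism. Give each row an independent arrival time, uniform on $[0,1]$, and reflect in order of arrival. Take $2j$ copies of a unit vector. They leave its direction unchanged after a full sweep. At time $t$, however, they have multiplied it by a random sign with mean $(1-2t)^{2j}$. Now couple many such groups to one further row $a_0$, which is the only row that acts on a slowly converging direction. If $a_0$ arrives at time $t$, its residual is close to an even polynomial in $1-2t$, whose coefficients are set by the starting point. A polynomial of degree $2d$ can be concentrated on a time interval of length about $1/d$, at the price of exponentially large coefficients. Separating the copies by angles of order $\sqrt\lambda$ makes the matrix nonsingular and still allows $d\asymp\log(1/\lambda)$.

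\subsection{The construction}\label{sec:construction}
Fix $\lambda\in(0,1/4]$ and $\mu\in\{0,\lambda\}$. A \emph{cluster of size $2j$} consists of the rows of the positive semidefinite square root of
\[
G_j:=(1-\mu)\mathbf 1\mathbf 1^\top+\mu I\in\R^{2j\times2j}.
\]
These rows are unit vectors. We call $\mathbf 1/\sqrt{2j}$ the \emph{axis} of the cluster.

Choose any integer $K\ge\log(1/\lambda)$ and put $N:=72^K$. In mutually orthogonal spaces, take
\begin{itemize}
\item a line spanned by a unit vector $e_0$;
\item for each $j\in[K]$ and $l\in[N]$, a cluster of size $2j$ with axis $e_{j,l}$;
\item one additional cluster of size two.
\end{itemize}
The rows of $A$ are the rows of all the clusters, together with the unit vector
\[
a_0:=\theta e_0+\sum_{j=1}^K\frac{\gamma_j}{\sqrt N}\sum_{l=1}^Ne_{j,l},\qquad
\gamma_j:=\Big(\frac{(1-\theta^2)2^{-j}}{1-2^{-K}}\Big)^{1/2},
\]
where $\theta>0$ and $\theta^2\in[\lambda,2\lambda]$. Note that $\gamma_j^2\ge2^{-j-1}$. The matrix $A$ is square, of order $m=3+NK(K+1)\le288^K$.

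\subsection{Matching bounds}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ with the following property. For all $\lambda$, $\mu$, and $K$ as above, $\theta$ can be chosen so that $\sigma_{\min}^2(A)=\lambda$ and:
\begin{itemize}
\item[(i)] if $\mu=\lambda$, then $A$ is nonsingular and
\[
g_r\le\frac{Cp\lambda}{\ell(\max\{\lambda,\delta\})}\qquad\text{for all }1\le r\le m;
\]
\item[(ii)] if $\mu=0$, then
\[
g_r\le C\min\Big\{\delta,\frac{p\lambda}{\ell(\delta)}\Big\}\qquad\text{for all }1\le r<m.
\]
\end{itemize}
\end{theorem}

Thus, for $\lambda\le1/4$, each lower bound in Theorem \ref{thm:main} is attained up to a constant by a single matrix, simultaneously for all $r$. The order $m$ can be arbitrarily large.

For $\lambda>1/4$, Theorem \ref{thm:main}(i) is matched by part (iii). Part (ii) is matched for every even integer $\lambda$ by repeating each vector of an orthonormal basis $\lambda$ times. Indeed, a basis vector then changes sign only if one of its copies is omitted. Hence $g_r\le\min\{2,2\lambda\delta,8p\lambda\}$, and this has the required order because $\delta\ell(\delta)\le1$.

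Taking $r=m$ in Theorem \ref{thm:sharp}(i), and using Proposition \ref{prop:gap} and \eqref{eq:iid}, we obtain a separation between the actual errors of the two methods.

\begin{corollary}\label{cor:separation}
Let $r=m$ and $\alpha=1/2$. For every sufficiently small $\lambda>0$, there are a nonsingular system with $\sigma_{\min}^2(A)=\lambda$ and a starting point such that, for all $k$,
\[
\frac{\E\|x^k-x_*^0\|^2}{\|x^0-x_*^0\|^2}\quad
\begin{cases}
\le(1-\lambda/2)^k & \text{with independent sampling},\\[2pt]
\ge\big(1-C\lambda/\log(1/\lambda)\big)^k & \text{with random permutations}.
\end{cases}
\]
\end{corollary}

With $K=\lceil\log(1/\lambda)\rceil$ we have $m=O(\lambda^{-6})$, so the slowdown is also of order $\log m$.

\section{Concluding remarks}\label{sec:conclusion}

We have determined the dimension-free worst-case rate of RDR without replacement, for any number of reflections per iteration. On systems of full row rank, a random order brings the direct extension of DR within one logarithmic factor of RK, and this factor cannot be removed. Omitting a fixed fraction of the equations in each iteration restores the rate of independent sampling on every matrix of rank at least two.

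Our arguments use the uniform distribution and the linearity of the reflections. They do not cover volume sampling with $2<r<m$, weighted sampling without replacement, or reflections through general convex sets. It is also open whether adaptive momentum removes the logarithm in Corollary \ref{cor:rp}.

\section{Appendix. Proof of the main results}

\subsection{Omitted proofs in Section \ref{sec:rates}}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
The error $u^k:=x^k-x_*^0$ lies in $V$ and satisfies $u^{k+1}=(1-\alpha)u^k+\alpha U_ru^k$, with a fresh copy of $U_r$ at each step. Since $U_r$ is orthogonal,
\[
\|u^{k+1}\|^2=\|u^k\|^2-2\alpha(1-\alpha)\langle u^k,(I-U_r)u^k\rangle .
\]
Taking conditional expectations gives the upper bound, as in \cite{HSX,GXHX}. If $u^0\in V$ is an eigenvector of $M_r$ with eigenvalue $1-g_r$, then $\E u^k=(1-\alpha g_r)^ku^0$. Jensen's inequality gives the lower bound.
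\end{proof}

We next prepare the proof of Proposition \ref{prop:key} and use its notation. For $\omega\in\mathbb C$, define
\[
\Omega_j(\omega):=I-\omega Q_j,\qquad y(\omega):=\big(\Sym_{j\in S}\Omega_j(\omega)\big)u .
\]
Let $y_i(\omega;X)$ be the same expression as $y(\omega)$, with the factor $\Omega_i(\omega)$ replaced by a matrix $X$. It is linear in $X$. Set
\[
Y_i(\omega):=Q_i\,y_i(\omega;P_i),\qquad Y(\omega):=(Y_i(\omega))_{i\in S},
\]
so that $\|Y(\omega)\|^2=\sum_i\|Y_i(\omega)\|^2$. Both $y$ and $Y$ are polynomials in $\omega$, and
\begin{equation}\label{eq:values}
y(2)=M_Su,\qquad Y_i(1)=Q_iy_S^+ .
\end{equation}

\begin{lemma}\label{lem:chord}
If $|\omega-1|=1$, then
\[
|\omega|^2\int_0^1\|Y(t\omega)\|^2\,dt\le1-\|y(\omega)\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $\omega$ and write $\Omega_j=\Omega_j(\omega)=P_j+(1-\omega)Q_j$. This matrix is unitary. For $J\subseteq S$, put $F(J):=(\Sym_{j\in J}\Omega_j)u$. For nonempty $J$, sorting the orderings by their last element gives
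\[
F(J)=\frac1{|J|}\sum_{i\in J}\Omega_iF(J\setminus\{i\}).
\]
By unitarity, it follows that
\begin{equation}\label{eq:onelevel}
\frac1{|J|}\sum_{i\in J}\|F(J)-\Omega_iF(J\setminus\{i\})\|^2=\frac1{|J|}\sum_{i\in J}\|F(J\setminus\{i\})\|^2-\|F(J)\|^2 .
\end{equation}

Give the elements of $S$ independent arrival times, uniform on $[0,1]$. Let $J_j$ be the set of the first $j$ arrivals, and let $\pi_j$ be the $j$-th arrival. Given $J_j$, the index $\pi_j$ is uniform in $J_j$. So \eqref{eq:onelevel} yields
\[
\E\|F(J_j)-\Omega_{\pi_j}F(J_{j-1})\|^2=\E\|F(J_{j-1})\|^2-\E\|F(J_j)\|^2 .
\]
Sum over $j$. On the left, index the terms by $i=\pi_j$ and condition on the arrival time $t$ of $i$. We obtain
\begin{equation}\label{eq:telescope}
\sum_{i\in S}\int_0^1\E\|F(J_{i,t}\cup\{i\})-\Omega_iF(J_{i,t})\|^2\,dt=1-\|y(\omega)\|^2,
\end{equation}
where $J_{i,t}$ contains each element of $S\setminus\{i\}$ independently with probability $t$.

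An index missing from $J_{i,t}$ can be given the factor $I$. Since $(1-t)I+t\Omega_j(\omega)=\Omega_j(t\omega)$, multilinearity gives
\[
\E F(J_{i,t})=y_i(t\omega;I),\qquad \E F(J_{i,t}\cup\{i\})=y_i(t\omega;\Omega_i).
\]
Moreover, $Q_i\Omega_i=(1-\omega)Q_i$ and $\Omega_i-(1-\omega)I=\omega P_i$. Therefore
\[
Q_i\,\E\big[F(J_{i,t}\cup\{i\})-\Omega_iF(J_{i,t})\big]=Q_i\,y_i(t\omega;\omega P_i)=\omega Y_i(t\omega).
\]
The lemma follows from \eqref{eq:telescope}, Jensen's inequality, and $\|Q_i\|\le1$.
\end{proof}

The second ingredient is an elementary estimate of a standard type. We write $d\mathcal A$ for area measure.

\begin{lemma}\label{lem:interp}
Let $f$ be a polynomial with coefficients in a complex Euclidean space, and put
\[
I_1:=\int_{-1}^1\|f(x)\|^2\,dx,\qquad I_2:=\frac1\pi\int_{|z|<1}\|f(z)\|^2\,d\mathcal A(z).
\]
Then $\|f(0)\|^2\le L(2I_1+2^{2-L}I_2)$ for every integer $L\ge1$.
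\end{lemma}

\begin{proof}
Write $f(z)=\sum_jf_jz^j$, so that $I_2=\sum_j\|f_j\|^2/(j+1)$. Let $h(z):=\sum_{j<L}f_jz^j$. For $|x|\le1/2$, the Cauchy--Schwarz inequality and $j+1\le2^j$ give
\[
\|f(x)-h(x)\|^2\le I_2\sum_{j\ge L}(j+1)4^{-j}\le2^{1-L}I_2 .
\]
Hence $\int_{-1/2}^{1/2}\|h\|^2\le2I_1+2^{2-L}I_2$.

Let $\psi_j$ be the orthonormal Legendre polynomials of $[-1/2,1/2]$. We have $\psi_0=1$, $\psi_{2j+1}(0)=0$, and
\[
\psi_{2j}(0)^2=(4j+1)\prod_{i=1}^j\Big(\frac{2i-1}{2i}\Big)^2\le(4j+1)\prod_{i=1}^j\frac{2i-1}{2i+1}\le2 .
\]
Thus $\sum_{j<L}\psi_j(0)^2\le L$. Expanding $h$ in this basis and using Cauchy--Schwarz again, we get $\|f(0)\|^2=\|h(0)\|^2\le L\int_{-1/2}^{1/2}\|h\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We apply Lemma \ref{lem:interp} to $f(z):=Y(1-z)$. Lemma \ref{lem:chord} with $\omega=2$ and \eqref{eq:values} give
\[
I_1=2\int_0^1\|Y(2t)\|^2\,dt\le\frac{v_S}2 .
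\]
To bound $I_2$, put $\omega_\phi:=1+e^{2\mathrm i\phi}=2\cos\phi\,e^{\mathrm i\phi}$ for $|\phi|<\pi/2$. The points $t\omega_\phi$ with $0<t<1$ parametrize the disc $|\omega-1|<1$, with area element $t|\omega_\phi|^2\,dt\,d\phi$. Using $t\le1$ and Lemma \ref{lem:chord}, we find
\[
I_2\le\frac1\pi\int_{-\pi/2}^{\pi/2}\big(1-\|y(\omega_\phi)\|^2\big)\,d\phi .
\]
The polynomial $y(1-z)=\big(\Sym_{j\in S}(P_j+zQ_j)\big)u$ has constant coefficient $y_S^+$, and its coefficient of $z^{|S|}$ is $y_S^-$. As $\phi$ varies, $1-\omega_\phi$ runs once around the unit circle at constant speed. Parseval's identity therefore gives $I_2\le\nu_S$. We conclude that
\[
\sum_{i\in S}\|Q_iy_S^+\|^2=\|f(0)\|^2\le L\big(v_S+2^{2-L}\nu_S\big).
\]
Exchanging $P_i$ and $Q_i$ for all $i$ exchanges $y_S^+$ and $y_S^-$ and multiplies $M_S$ by $(-1)^{|S|}$. It leaves $v_S$ and $\nu_S$ unchanged, so the other inequality follows.
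\end{proof}

For $r<m$, we must combine the estimates for the different sets $S=\{\pi_1,\ldots,\pi_r\}$. We use a known finite-population form of Hoeffding's variance inequality for $U$-statistics \cite{Hoeffding}, and include a proof for completeness. Subsets of $[m]$ of a given size carry the uniform distribution.

\begin{lemma}\label{lem:subsets}
Let $1\le j\le s\le m$. Consider the operator that sends a vector-valued function on $j$-sets to the function on $s$-sets obtained by averaging over $j$-subsets. On functions of mean zero, this operator and its adjoint have squared $L^2$ norm at most $j/s$.
\end{lemma}

\begin{proof}
Let $D_j$ be the operator from $j$-sets to $(j+1)$-sets, restricted to functions of mean zero. It suffices to prove $\|D_j\|^2\le j/(j+1)$, since these bounds multiply to $j/s$. The case $j=0$ is trivial. For $j\ge1$, expanding the square gives
\[
\|D_jf\|^2=\frac1{j+1}\|f\|^2+\frac j{j+1}\,\E\langle f(J\cup\{i\}),f(J\cup\{i'\})\rangle .
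\]
Here $J$ is a uniform $(j-1)$-set, and $(i,i')$ is a uniform pair of distinct indices outside $J$. In any finite list of vectors, the average inner product over distinct pairs is at most the squared norm of the mean. So the expectation is at most $\|D_{j-1}^*f\|^2$, which is at most $\frac{j-1}j\|f\|^2$ by induction. This proves the claim.
\end{proof}

From now on, fix a unit vector $u\in V$ and let $S:=\{\pi_1,\ldots,\pi_r\}$. Define
\begin{gather*}
\varepsilon:=\langle u,(I-M_r)u\rangle,\qquad v_j:=\Var(U_ju)=1-\|M_ju\|^2,\qquad \bar v:=\max_{0\le j\le r}v_j,\\
\bar y^\pm:=\E y_S^\pm,\qquad \nu:=1-\|\bar y^+\|^2-\|\bar y^-\|^2 .
\end{gather*}
By \eqref{eq:gap} and Jensen's inequality,
\begin{equation}\label{eq:basic}
v_r\le\E\|U_ru-u\|^2=2\varepsilon,\qquad \E v_S\le v_r,\qquad \E\nu_S\le\nu .
\end{equation}
Expanding $P_i=(I+T_i)/2$ and $Q_i=(I-T_i)/2$ gives
\begin{equation}\label{eq:binomial}
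y_S^\pm=\sum_{j=0}^r2^{-r}\binom rj(\pm1)^j\,\E[U_ju\mid S].
\end{equation}

\begin{lemma}\label{lem:monotone}
If $1\le j\le r<m$, then $v_r\ge\frac{m-r}{m-r+j}\,v_j$. In particular, $\bar v\le v_r/\delta$.
\end{lemma}

\begin{proof}
Condition on $X:=(\pi_{j+1},\ldots,\pi_r)$. Then $U_ru$ is the image of $U_ju$ under a fixed orthogonal matrix, so
\[
v_r\ge\E\Var(U_ru\mid X)=\E\Var(U_ju\mid X)=v_j-\Var\big(\E[U_ju\mid X]\big).
\]
The vector $\E[U_ju\mid X]$ is the average of $M_Ju$ over the $j$-subsets $J$ of the complement of $X$. This complement is a uniform set of size $m-r+j$. The function $J\mapsto M_Ju$ has variance at most $v_j$. By Lemma \ref{lem:subsets}, the last variance in the display is at most $\frac j{m-r+j}v_j$.
\end{proof}

\begin{lemma}\label{lem:glue}
For every $1\le r\le m$ and every integer $L\ge1$,
\[
p\lambda(1-\nu)\le4L\big(v_r+2^{2-L}\nu\big)+8v_r .
\]
\end{lemma}

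\begin{proof}
Let $d_i^\pm:=\E[y_S^\pm\mid i\in S]-\bar y^\pm$. We first show that
\begin{equation}\label{eq:bias}
p\sum_{i=1}^m\|d_i^\pm\|^2\le2v_r .
\end{equation}
If $r=m$, then $d_i^\pm=0$. Suppose that $r<m$. By \eqref{eq:binomial} and convexity of the variance, $\Var y_S^\pm\le\bar v$. The adjoint bound in Lemma \ref{lem:subsets}, with $j=1$ and $s=r$, gives $p\sum_i\|d_i^\pm\|^2\le\bar v$. We can also regard $y_S^\pm$ as a function of $[m]\setminus S$. Since
\[
\E[y_S^\pm\mid i\notin S]-\bar y^\pm=-\frac p\delta\,d_i^\pm,
\]
the same bound with $s=m-r$ gives $p\sum_i\|d_i^\pm\|^2\le(\delta/p)\bar v$. Now \eqref{eq:bias} follows from $\min\{1,\delta/p\}\le2\delta$ and Lemma \ref{lem:monotone}.

Since $\mathbb P(i\in S)=p$, Jensen's inequality gives
\[
p\|Q_i\bar y^+\|^2\le2\,\E\big[\mathbf 1_{\{i\in S\}}\|Q_iy_S^+\|^2\big]+2p\|d_i^+\|^2 .
\]
Sum over $i$, and use \eqref{eq:twosided}, Proposition \ref{prop:key}, \eqref{eq:basic}, and \eqref{eq:bias}. Since $\bar y^+\in V$, the result is
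\[
p\lambda\|\bar y^+\|^2\le2L\big(v_r+2^{2-L}\nu\big)+4v_r .
\]
The same argument with $P_i$ gives this bound for $\bar y^-$. Adding the two proves the lemma.
\end{proof}

To use Lemma \ref{lem:glue}, we need upper bounds for $\nu$. For the Kaczmarz sweep in the order $\pi$, write
\[
w_0:=u,\qquad w_j:=P_{\pi_j}w_{j-1},\qquad \zeta_j:=Q_{\pi_j}w_{j-1}.
\]
Then $\bar y^+=\E w_r$, $u-w_r=\sum_{j\le r}\zeta_j$, and $1-\|w_r\|^2=\sum_{j\le r}\|\zeta_j\|^2$.

\begin{lemma}\label{lem:nu}
If $r<m$, then $\nu\le7v_r/\delta$. If $A$ has full row rank, then $\nu\le7\varepsilon/\lambda$ for every $1\le r\le m$.
\end{lemma}

\begin{proof}
For $2j\le r$, the matrix $W:=T_{\pi_{j+1}}\cdots T_{\pi_{2j}}$ has the same distribution as $U_j$, and $U_{2j}=W^{-1}U_j$. Hence
\[
\E\|U_{2j}u-u\|^2=\E\|U_ju-Wu\|^2\le4v_j\le4\bar v .
\]
For $2j+1\le r$, we have $\|U_{2j+1}u-M_1u\|\le\|U_{2j}u-u\|+\|T_{\pi_{2j+1}}u-M_1u\|$. Minkowski's inequality gives
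\[
\E\|U_{2j+1}u-M_1u\|^2\le(2\sqrt{\bar v}+\sqrt{v_1})^2\le9\bar v .
\]
Let $B$ be binomial with parameters $r$ and $1/2$, independent of $\pi$. Each parity of $B$ has probability $1/2$. Let $y_{\rm ev}$ and $y_{\rm od}$ be the conditional means of the unit vector $U_Bu$, given that $B$ is even or odd. The two displays bound the conditional variances:
\[
1-\|y_{\rm ev}\|^2\le4\bar v,\qquad 1-\|y_{\rm od}\|^2\le9\bar v .
\]
By \eqref{eq:binomial}, $\bar y^\pm=(y_{\rm ev}\pm y_{\rm od})/2$. Thus $\nu=1-(\|y_{\rm ev}\|^2+\|y_{\rm od}\|^2)/2\le7\bar v$. The first claim follows from Lemma \ref{lem:monotone}.

For the second claim, put $\xi_j:=Q_{\pi_j}U_{j-1}u$ and $R:=\sum_{j\le r}\|\xi_j\|^2$. Since $U_ju-w_j=P_{\pi_j}(U_{j-1}u-w_{j-1})-\xi_j$, we have
\[
\|U_ju-w_j\|^2=\|U_{j-1}u-w_{j-1}\|^2-\|\xi_j-\zeta_j\|^2+\|\xi_j\|^2 .
\]
Summing gives $\|U_ru-w_r\|^2+\sum_j\|\xi_j-\zeta_j\|^2=R$. In particular, $\|U_ru-w_r\|^2\le R$ and $\sum_j\|\zeta_j\|^2\le4R$. The vectors $\xi_j$ are multiples of distinct rows, so full row rank implies
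\[
\|U_ru-u\|^2=4\Big\|\sum_{j\le r}\xi_j\Big\|^2\ge4\lambda R .
\]
Therefore $\E R\le\varepsilon/(2\lambda)$. Using $\lambda\le1$, we conclude that
\begin{align*}
\nu&\le1-\|\E w_r\|^2=\E\big[1-\|w_r\|^2\big]+\Var w_r\\
&\le4\,\E R+\E\|w_r-u\|^2\le6\,\E R+2\,\E\|U_ru-u\|^2\le\frac{3\varepsilon}\lambda+4\varepsilon\le\frac{7\varepsilon}\lambda .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\eta\ge v_r$ and $\tau\in(0,1]$ satisfy $\nu\le7\eta/\tau$. We claim that
\begin{equation}\label{eq:dichotomy}
\eta\ge\min\Big\{\frac\tau{14},\ \frac{p\lambda}{112\,\ell(\tau)}\Big\}.
\end{equation}
If $\nu\ge1/2$, then $\eta\ge\tau/14$. Otherwise, take $L:=\lceil\log_2(28/\tau)\rceil$, so that $2^{2-L}\nu\le\eta$. Lemma \ref{lem:glue} gives $p\lambda/2\le8(L+1)\eta$. Since $L+1\le\log_2(112/\tau)\le7\ell(\tau)$, this proves \eqref{eq:dichotomy}.

(i) By \eqref{eq:basic} and Lemma \ref{lem:nu}, we may take $\eta=2\varepsilon$ and $\tau=\max\{\lambda,\delta\}$. Since $\tau\ge\lambda$, the minimum in \eqref{eq:dichotomy} is its second term. Minimizing over $u$ proves (i).

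(ii) By Lemma \ref{lem:nu}, we may take $\eta=v_r$ and $\tau=\delta$. Thus
\begin{equation}\label{eq:vr}
v_r\ge\min\Big\{\frac\delta{14},\ \frac{p\lambda}{112\,\ell(\delta)}\Big\}\qquad\text{for every }1\le r<m .
\end{equation}
Since $\varepsilon\ge v_r/2$, this proves (ii) when $\lambda\le1$. If $\lambda>1$, let $j:=\min\{r,m-r\}\le m/2$. Lemma \ref{lem:monotone} gives $v_r\ge v_j/2$. Apply \eqref{eq:vr} with $j$ in place of $r$, and note that $112\,\ell(1/2)<190$. We get
\[
\varepsilon\ge\frac{v_j}4\ge\min\Big\{\frac1{112},\ \frac{\min\{p,\delta\}\,\lambda}{760}\Big\},
\]
which proves (ii) in this case too.

(iii) The bound $g_r\le2$ is clear. For a nonempty set $J$, we have $M_J=|J|^{-1}\sum_{i\in J}M_{J\setminus\{i\}}T_i$, and every $M_J$ is symmetric. We average this identity with its transpose, a symmetrization in the spirit of \cite{SLY}. Since $\frac12(XT_i+T_iX)=P_iXP_i-Q_iXQ_i$ for every matrix $X$, we obtain
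\[
I-M_J=\frac1{|J|}\sum_{i\in J}\Big(P_i(I-M_{J\setminus\{i\}})P_i+Q_i(I+M_{J\setminus\{i\}})Q_i\Big).
\]
Use $\|M_{J\setminus\{i\}}\|\le1$ in the second term and iterate in the first, starting from $J=S$. Averaging over $S$ gives
\[
\varepsilon\le2\,\E\sum_{j\le r}\|\zeta_j\|^2 .
\]
Next,
\[
\sum_{j\le r}\|\zeta_j\|^2=1-\|w_r\|^2\le2\langle u,u-w_r\rangle=2\sum_{j\le r}\langle Q_{\pi_j}u,\zeta_j\rangle .
\]
By Cauchy--Schwarz, $\sum_j\|\zeta_j\|^2\le4\sum_{i\in S}\|Q_iu\|^2$; this is the quantum union bound of \cite{Gao}. Hence $\varepsilon\le8p\|Au\|^2$. Taking $u$ with $\|Au\|^2=\lambda$ proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
By \eqref{eq:gap}, $g_m=0$ if and only if some nonzero $u\in V$ is fixed by $U_m$ for every permutation. If there is an isolated class of even size, any of its rows is such a vector.

Conversely, let $u$ be such a vector. Comparing two permutations that differ only by exchanging their first two entries gives $T_iT_ju=T_jT_iu$ for all $i\ne j$. That is,
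\[
\langle a_i,a_j\rangle\big(\langle a_j,u\rangle a_i-\langle a_i,u\rangle a_j\big)=0 .
\]
Since $0\ne u\in V$, there is an $i$ with $\langle a_i,u\rangle\ne0$. The display shows that every row is parallel or orthogonal to $a_i$. So the rows parallel to $a_i$ form an isolated class, of size $s$, say. Then $\langle a_i,u\rangle=\langle a_i,U_mu\rangle=(-1)^s\langle a_i,u\rangle$, and $s$ is even.

If $g_m=0$, then the method stalls at $x^*+u$ for any solution $x^*$. If $g_m>0$, Proposition \ref{prop:gap} gives linear convergence.
\end{proof}

\subsection{Omitted proofs in Section \ref{sec:sharp}}

We first compute the spectrum of the matrix in Section \ref{sec:construction}, and then choose the polynomial.

\begin{lemma}\label{lem:spectrum}
There is a $\theta$ with $\theta^2\in[\lambda,2\lambda]$ for which $\sigma_{\min}^2(A)=\lambda$. The space $Z$ spanned by $e_0$ and the axes $e_{j,l}$ lies in $V$. If $\mu=\lambda$, then $A$ is nonsingular.
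\end{lemma}

\begin{proof}
A cluster of size $2j$ contributes $G_j$ to $A^\top A$. Its eigenvalue on the axis is $2j(1-\mu)+\mu\ge1$, and its other eigenvalues equal $\mu$. Since $a_0\in Z$, the space $Z$ is invariant under $A^\top A$. The eigenvalues on $Z^\perp$ are $\mu$ and $2-\mu$.

On $Z$ we have $A^\top A\succeq I-e_0e_0^\top+a_0a_0^\top$. Since $\langle a_0,e_0\rangle=\theta$, the smallest eigenvalue of the right side is $1-\sqrt{1-\theta^2}\ge\theta^2/2$. Also $\|Ae_0\|^2=\theta^2$. So the smallest eigenvalue of $A^\top A$ on $Z$ lies in $[\theta^2/2,\theta^2]$. By continuity, it equals $\lambda$ for some $\theta^2\in[\lambda,2\lambda]$. All the claims follow.
\end{proof}

\begin{lemma}\label{lem:poly}
For every integer $d\ge1$, there is a real polynomial $\varphi(x)=1+\sum_{j=1}^dc_jx^{2j}$ with
\[
\int_0^1\varphi(1-2t)^2\,dt\le\frac1d,\qquad \sum_{j=1}^dc_j^2\le36^d .
\]
\end{lemma}

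\begin{proof}
Let $C_j$ be the Chebyshev polynomials of the first kind, and put
\[
\varphi(x):=\frac{(-1)^dC_{2d+1}(x)}{(2d+1)x},\qquad\text{so that}\qquad \varphi(\sin\phi)=\frac{\sin((2d+1)\phi)}{(2d+1)\sin\phi}.
\]
Then $\varphi$ is even, $\varphi(0)=1$, and $|\varphi(x)|\le\min\{1,((2d+1)|x|)^{-1}\}$ on $[-1,1]$. So the integral is at most $2/(2d+1)$. By the recurrence $C_{j+1}=2xC_j-C_{j-1}$, the absolute values of the coefficients of $C_j$ sum to at most $(1+\sqrt2)^j$. Hence $\sum_j|c_j|\le(1+\sqrt2)^{2d+1}/3\le6^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Choose $\theta$ as in Lemma \ref{lem:spectrum}. Suppose first that $\mu=0$. The axis of the additional cluster lies in $V$. It changes sign only if one of the two rows of that cluster is omitted, and otherwise it is fixed. Hence $g_r\le4\delta$ in this case.

It remains to prove, for both values of $\mu$, that
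\begin{equation}\label{eq:goal}
g_r\le\frac{Cp\lambda}{\ell(\tau)},\qquad \tau:=\max\{\mu,\delta\}>0 .
\end{equation}
If $\tau>e^{-6}$, this follows from Theorem \ref{thm:main}(iii). Otherwise, put $d:=\lfloor\frac16\log(1/\tau)\rfloor\ge1$. Since $e^6>288$,
\begin{equation}\label{eq:degree}
\tau\le288^{-d},\qquad \ell(\tau)\le13d,\qquad p\ge\tfrac12 .
\end{equation}
We also have $d\le K$. Indeed, $\tau\ge\lambda\ge e^{-K}$ if $\mu=\lambda$, and $\tau\ge1/m\ge288^{-K}$ if $\mu=0$.

With the coefficients from Lemma \ref{lem:poly}, define the test vector
\[
u:=e_0+h,\qquad h:=\theta\sum_{j=1}^d\frac{c_j}{\gamma_j\sqrt N}\sum_{l=1}^Ne_{j,l}.
\]
Then $u\in V$, $\|u\|\ge1$, and
\begin{equation}\label{eq:h}
\|h\|^2=\theta^2\sum_{j=1}^d\frac{c_j^2}{\gamma_j^2}\le2\theta^2\,72^d .
\end{equation}

We compare $U_q$, for $0\le q\le m$, with two simpler products. Obtain $U_q'$ from $U_q$ by deleting the reflection in $a_0$, if it is present. Obtain $U_q''$ from $U_q'$ by replacing every cluster row by the axis of its cluster. Both products fix $e_0$ and preserve the space of each cluster.

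A row of a cluster of size $2j$ has squared inner product $1-\mu+\mu/(2j)\ge1-\mu$ with the axis. So the reflections in the row and in the axis differ by at most $2\sqrt\mu$ in norm. The vector $h$ is supported on clusters of size at most $2d$, and these are mutually orthogonal. Therefore
\begin{equation}\label{eq:perturb}
\|U_q'u-U_q''u\|\le\Delta:=4d\sqrt\mu\,\|h\|\qquad\text{for all }q .
\end{equation}

Let $s$ be the number of rows that precede $a_0$ in the permutation. If $s<r$, then $\|U_ru-U_r'u\|=2|\langle a_0,U_s'u\rangle|$, because the later reflections are isometries. If $s\ge r$, then $U_r=U_r'$. In both cases, \eqref{eq:perturb} gives
\begin{equation}\label{eq:three}
\|U_ru-u\|\le2|\langle a_0,U_s''u\rangle|+3\Delta+\|U_r''u-u\| .
\end{equation}

To estimate the first term, generate the permutation by independent uniform arrival times. Let $\chi_{j,l}$ be $1$ or $-1$ according as an even or odd number of rows of cluster $(j,l)$ arrive before $a_0$. Then
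\[
\langle a_0,U_s''u\rangle=\theta\Big(1+\sum_{j=1}^d\frac{c_j}N\sum_{l=1}^N\chi_{j,l}\Big).
\]
Given the arrival time $t$ of $a_0$, the signs $\chi_{j,l}$ are independent, with means $(1-2t)^{2j}$. Since $N=72^K\ge d\,36^d$, Lemma \ref{lem:poly} gives
\[
\E\langle a_0,U_s''u\rangle^2\le\theta^2\Big(\int_0^1\varphi(1-2t)^2\,dt+\frac1N\sum_{j=1}^dc_j^2\Big)\le\frac{2\theta^2}d .
\]

For the last term of \eqref{eq:three}, note that $U_r''$ fixes $e_{j,l}$ unless a row of that cluster is omitted. For $j\le d$, this event has probability at most $2d\delta$. Thus $\E\|U_r''u-u\|^2\le8d\delta\|h\|^2$.

Combining these estimates with \eqref{eq:h}, we obtain
\begin{align*}
\E\|U_ru-u\|^2&\le3\Big(\frac{8\theta^2}d+(144d^2\mu+8d\delta)\|h\|^2\Big)\\
&\le3\theta^2\Big(\frac8d+304\,d^2\,72^d\,\tau\Big)\le\frac{936\,\theta^2}d .
\end{align*}
The last step uses $d^3\le4^d$ and $\tau\le288^{-d}$. By \eqref{eq:gap}, $\|u\|\ge1$, and $\theta^2\le2\lambda$, it follows that $g_r\le936\lambda/d$. Together with \eqref{eq:degree}, this proves \eqref{eq:goal}.
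\end{proof}

\end{document}
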